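\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}[lemma]{Problem}

\title{Tight bounds on pure dynamic programs for cyber attacks\\
and the maximum-weight subtree problem,\\ with and without a root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the layered-security model of Agnarsson, Greenlaw, and Kantabutra, an attacker seeks a subtree of maximum prize and cost at most $B$ in a tree with $n$ edges. We determine how far their exact algorithms can be improved by {\em pure dynamic programs}. These are circuits of $\max$ and $+$ gates whose wiring may depend on everything except the prizes. Our lower bounds are unconditional, but they hold only in this model. There are three results. First, if the costs are positive integers and $n\geq B^{\delta}$ for a fixed $\delta>0$, then the worst-case number of gates is $\Theta(nB)$ when the subtree must contain the root, and $\Theta(nB\lg B)$ when it need not. So the logarithm that centroid decomposition pays for the non-rooted problem cannot be removed when $n$ and $B$ are polynomially related. Second, if the costs take a fixed number $d$ of positive values and affordable subtrees have at most $m\leq n$ edges, then the number is $\Theta(nm^d)$ with a root and $\Theta(nm^d\lg(2\min\{n,m^d\}/m))$ without one. Third, for fixed $d$, rooted trees with two layers already require $n^{d+1}$ gates up to a polylogarithmic factor, whereas $O(n^2+n^{\lceil d/2\rceil})$ gates suffice for one layer.
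\end{abstract}

{\bf Keywords:} layered security, weighted trees, tree knapsack, pure dynamic programming, tropical circuits, lower bounds, Strahler number.

\section{Introduction}
\label{sec:intro}

A layered defense puts the assets of a system behind nested barriers, each of which an intruder must pay to cross. To attack such a system, or to certify it, one needs to know how much can be stolen on a given budget. Agnarsson, Greenlaw, and Kantabutra~\cite{AGK} cast this question as a maximum-weight subtree problem, and studied the defender's side in~\cite{AGK2}. For a tree with $n$ edges and a budget $B$, they find an optimal attack in $O(B^2n)$ time when the costs are integers. When the costs take $d$ values they need $O(m^{2d}n)$ time, where $m$ bounds the number of edges in an attack. They also treat non-rooted trees, on which the attacker may begin anywhere, and again obtain $O(B^2n)$ for integer costs. All of these algorithms only add prizes and take maxima.

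Faster algorithms of the same kind are known. The rooted problem is the tree knapsack problem, and the left-to-right method of Johnson and Niemi~\cite{JN} solves it in $O(Bn)$ time; see also~\cite{CS}. Running this method at a centroid and recursing solves the non-rooted problem in $O(Bn\lg n)$ time. Su, Lu, and Tang~\cite{SLT} obtained this bound for the related maximum-density problem, improving the $O(B^2n)$ bound of Lau, Ngo, and Nguyen~\cite{LNN}; the two bounds are compared in~\cite[Section 4]{AGK}. This leaves two questions. Is the extra logarithm in the non-rooted case necessary? And what is the right exponent for $d$ cost values?

For equal costs, the evidence of hardness was an equivalence with $(\min,+)$-convolution~\cite{BIS,CMWW}. Alman and Vassilevska Williams~\cite{AV} have now refuted the hypothesis behind that evidence. We therefore look for unconditional bounds, in a model that contains the dynamic programs above. The standard choice is the tropical circuit, studied by Jerrum and Snir~\cite{JS} and by Jukna~\cite{Juk15}, and applied to graphs of bounded width in~\cite{Kor,KN}. The closest lower bound that we know is due to Jukna~\cite{Juk14}, who showed that about $nB$ subproblems are needed for the knapsack problem by {\em incremental\/} dynamic programs, which add one item at a time. Our circuits may also combine two tables, as the algorithms of~\cite{AGK} do. We know of no earlier lower bound that separates the rooted problem from the non-rooted one.

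We answer both questions for this model. The proof has two steps. An addition gate divides an attack into three parts of fixed costs, and we use this to show that many gates are needed for the attacks whose highest vertex is a given $v$. We then show that the gates counted for $v$ cannot be counted for any other vertex. The contributions of all levels of a bushy tree therefore add up.

Section~\ref{sec:model} defines the problems and the circuits. Section~\ref{sec:upper} gives the upper bounds, which use known techniques, and Section~\ref{sec:splits} collects the facts about circuits that we need. Section~\ref{sec:rational} contains the main construction and settles the case of $d$ cost values. Section~\ref{sec:integer} deduces the bounds for integer costs, and Section~\ref{sec:layers} treats systems with one or two layers. Table~\ref{tab:summary} lists the results, and Section~\ref{sec:summary} closes with open questions.

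\begin{table}[htb]
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
{\bf Problem} & {\bf Time in~\cite{AGK}} & {\bf Optimal number of gates}\\
\hline
rooted, constant cost & $O(m^2n)$ & $\Theta(mn)$\\
rooted, $d$ costs & $O(m^{2d}n)$ & $\Theta(m^dn)$\\
rooted, integer costs & $O(B^2n)$ & $\Theta(Bn)$\\
\hline
non-rooted, constant cost & $O(m^2n)$ & $\Theta(mn)$\\
non-rooted, $d$ costs & -- & $\Theta(m^dn\lg(2\min\{n,m^d\}/m))$\\
non-rooted, integer costs & $O(B^2n)$ & $\Theta(Bn\lg B)$\\
\hline
rooted, $d$ costs, one layer & $O(n^{2d+1})$ & $O(n^2+n^{\lceil d/2\rceil})$\\
rooted, $d$ costs, two layers & $O(n^{2d+1})$ & $n^{d+1}/(\lg n)^{O(1)}$\\
\hline
\end{tabular}
\end{center}
\caption{Worst-case size of pure dynamic programs. Here $d$ is fixed and $m\leq n$. The lower bounds for integer costs assume $n\geq B^\delta$ for a fixed $\delta>0$.}
\label{tab:summary}
\end{table}

\section{Model for Attacks and Dynamic Programs}
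\label{sec:model}

\subsection{Basic Setup}

Let $T$ be a tree with root $r$ and edge set $E$. Every edge $e$ has a positive rational {\em penetration cost\/} $c(e)$ and a non-negative {\em prize\/} $p(e)$, and $B>0$ is the {\em budget}. For $u\neq r$, let $e(u)$ be the edge from $u$ to its parent. The prize that \cite{AGK} assigns to the container $u$ is our $p(e(u))$; a prize at the root would only add a fixed term. The number of {\em layers\/} is the height of $T$.

Let $T(u)$ be the subtree formed by $u$ and its descendants, and let $n(u)$ be its number of vertices. For $u\ne r$, the {\em branch\/} at $u$ consists of $e(u)$ and the edges of $T(u)$, so it has $n(u)$ edges.

\begin{definition}
An {\em attack\/} is the edge set $S$ of a subtree of $T$. Its {\em top\/} is the vertex of this subtree nearest to $r$. The empty set is an attack, and every vertex counts as its top. An attack is {\em valid\/} if $c(S)\leq B$, and {\em tight\/} if $c(S)=B$.
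\end{definition}

\begin{problem}
{\sc Given:} $T$, $c$, $B$, and $p$.
\begin{itemize}
\item {\sc Rooted Problem:} Find the largest prize $p(S)$ of a valid attack with top $r$.
\item {\sc Non-Rooted Problem:} Find the largest prize $p(S)$ of a valid attack.
\end{itemize}
\end{problem}

The first is the problem {\sc GOAS-OP} of~\cite{AGK}, and the second is that of~\cite[Section 5.3]{AGK}. When the rooted problem is under discussion, ``attack'' means an attack with top $r$. An {\em instance\/} is a triple $(T,c,B)$ together with a choice of one of the two problems.

We measure bushiness by the {\em Strahler number}. A leaf has Strahler number $1$. Any other vertex takes the largest number found among its children, increased by one if two or more children attain it. The Strahler number of $T$ is that of $r$.

\subsection{Definition of Pure Dynamic Programs}

\begin{definition}
A {\em pure dynamic program}, or {\em circuit}, is a directed acyclic graph with a designated output node. Each source holds a variable $p(e)$ or the constant $0$. Every other node is a {\em gate}, which has two inputs and computes their maximum or their sum. The circuit {\em solves\/} an instance if its output is the optimal prize for every non-negative $p$.
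\end{definition}

{\sc Remarks:} (i) The circuit may depend in any way on $T$, $c$, and $B$. The recursions of~\cite{AGK} and the centroid algorithm are circuits in this sense. (ii) Other real constants do not help. If a circuit using them computes $\Phi(p)$, then replacing them by $0$ yields $\lim_{\lambda\to\infty}\Phi(\lambda p)/\lambda$, which is still the optimal prize. (iii) Our upper bounds count all gates, while our lower bounds count only additions.

\subsection{Some Limitations of the Model}

A circuit cannot subtract prizes, branch on them, or read their digits. This restriction matters: for equal costs and polynomially bounded integer prizes, the algorithm of~\cite{AV} runs in truly subquadratic time, while we show that circuits need $\Omega(n^2)$ gates. Our results say what can be gained by rearranging recursions, and they do not constrain general algorithms. They concern exact solutions, so we leave aside the approximation scheme of~\cite{AGK}.

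\section{Upper Bounds for Cyber-Attack Problems}
\label{sec:upper}

We combine the method of~\cite{JN} with the familiar device of reusing the table of one heavy child; compare~\cite{KMS}. The {\em table\/} of a family of valid attacks lists, for each cost that occurs in the family, the largest prize of a member of that cost. The {\em table of $v$\/} is the table of all valid attacks with top $v$. Let $Z_v$ be its length.

\begin{lemma}
\label{lmm:branch}
Let $u$ be a child of $v$, and let $\mathcal A$ be a family of valid attacks with top $v$ that avoid the branch at $u$. Let $\mathcal A'$ consist of the valid attacks with top $v$ that arise from members of $\mathcal A$ by adding zero or more edges of this branch. The table of $\mathcal A'$ can be computed from that of $\mathcal A$ with $O(Z_vn(u))$ gates. If the table of $u$ is available, it can also be computed with $O(Z_vZ_u)$ gates.
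\end{lemma}

\begin{proof}
List the edges of the branch in preorder as $f_1,\ldots,f_{n(u)}$. Form a digraph on the positions $1,\ldots,n(u)+1$ with two arcs out of each position $i\leq n(u)$. One arc takes $f_i$ and leads to $i+1$. The other skips $f_i$ and every edge below it. Paths from the first position to the last correspond to the attacks with top $v$ inside the branch.

Put the table of $\mathcal A$ at position $1$ and propagate it along the arcs, discarding costs above $B$. Every partial solution is a valid attack with top $v$, so each arc needs $O(Z_v)$ gates.

For the second bound, combine each entry of the table of $\mathcal A$ either with nothing, or with $e(u)$ and an entry of the table of $u$.
\end{proof}

Starting from the empty attack and adding the branches at the children of $r$ in turn solves the rooted problem with $O(nZ_r)$ gates.

For the non-rooted problem we compute the tables of all vertices from the bottom up, and output the largest entry. Call one child of each non-leaf vertex $v$ {\em heavy\/} and the others {\em light}. The valid attacks with top $v$ inside the heavy branch are read off from the table of the heavy child with $O(Z_v)$ gates. The light branches are then added by Lemma~\ref{lmm:branch}. If $Z\geq Z_v$ for all $v$, the total is
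\begin{equation}
\label{eqn:total}
O\Bigl(nZ+\sum_{u\ \mathrm{light}}Z_{\mathrm{parent}(u)}\min\{n(u),Z\}\Bigr).
\end{equation}
We use two rules for choosing the heavy children.

First choose a child of largest Strahler number. A light child then has a smaller Strahler number than its parent. If $T$ has Strahler number at most $\sigma$, each edge lies in fewer than $\sigma$ light branches, and (\ref{eqn:total}) is $O(nZ\sigma)$.

Next choose a child with $n(u)$ largest. A light child $u$ of $v$ then has $n(u)\leq n(v)/2$. Hence, for any $a>0$, the light vertices with $a<n(u)\leq 2a$ have disjoint branches, and together they contribute
\begin{equation}
\label{eqn:scale}
O\bigl(nZ\min\{1,Z/a\}\bigr)
\end{equation}
to (\ref{eqn:total}). For integer costs and $B\geq2$ we may take $Z=\lfloor B\rfloor+1$. Summing (\ref{eqn:scale}) over $a=\frac12,1,2,\ldots$ gives $O(nB\lg B)$.

Now suppose that the costs take at most $d$ values, where $d$ is fixed, and that valid attacks have at most $m\leq n$ edges. Then $Z_v\leq(\min\{m,n(v)\}+1)^d$, and we take $Z=(m+1)^d$. Put
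\begin{equation}
\label{eqn:Lambda}
\Lambda=\lg\bigl(2\min\{n,m^d\}/m\bigr)\geq1.
\end{equation}
There are three kinds of light vertices $u$, with parent $v$.
\begin{itemize}
\item Those with $n(u)>m$ contribute $O(nm^d\Lambda)$, by summing (\ref{eqn:scale}) over the values $a=m,2m,4m,\ldots$ below $n$.
\item Those with $n(u)\leq m<n(v)$ have disjoint branches and contribute $O(nm^d)$.
\item Each one with $n(v)\leq m$ contributes $O(m^{d-1}n(v)n(u))$. Charge $O(m^{d-1}n(v))$ to every edge of its branch. Among the light branches containing a fixed edge, $n(v)$ at least doubles from each to the next. So every edge is charged $O(m^d)$ in total.
\end{itemize}
We have proved the following.

\begin{theorem}
\label{thm:upper}
Let $T$ have at most $n$ edges and Strahler number at most $\sigma$.
\begin{enumerate}
\item If the costs are positive integers and $B\geq 2$, then $O(nB)$ gates suffice for the rooted problem and $O(nB\min\{\sigma,\lg B\})$ for the non-rooted problem.
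\item If the costs take at most $d$ values, with $d$ fixed, and valid attacks have at most $m\leq n$ edges, then $O(nm^d)$ gates suffice for the rooted problem and $O(nm^d\min\{\sigma,\Lambda\})$ for the non-rooted problem.
\end{enumerate}
\end{theorem}

\section{Tight Attacks in a Pure Dynamic Program}
\label{sec:splits}

The tools in this section adapt standard ones for monotone and tropical circuits~\cite{Val,JS,JuS}. We keep the two inputs of an addition apart, and so work with three parts in place of the usual two.

Fix a circuit that solves an instance. Each node $g$ {\em produces\/} a finite set $F_g$ of non-negative integer vectors indexed by $E$. The source $p(e)$ produces the unit vector of $e$, and the source $0$ produces the zero vector. A maximum gate produces the union of the sets at its inputs, and an addition gate produces their sumset. The value at $g$ is $\max_{f\in F_g}f\cdot p$. Let $F$ be the set produced at the output. We identify edge sets with their indicator vectors, and write $c(f)=f\cdot c$.

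\begin{lemma}
\label{lmm:produced}
Every $f\in F$ is a subset of a valid attack, and so $c(f)\leq B$. The members of $F$ of cost $B$ are exactly the tight attacks.
\end{lemma}

\begin{proof}
Let $f\in F$. Giving prize $1$ to a single edge $e$ and $0$ to all others shows that $f_e\leq1$. Taking $p=f$ shows that some valid attack has prize at least $|f|$, and so contains $f$. Costs are positive, so if $c(f)=B$ then this attack equals $f$.

Conversely, let $S$ be tight and take $p=S$. The output is $|S|$, so some $f\in F$ contains $S$. Since $c(f)\leq B$, we have $f=S$.
\end{proof}

\begin{definition}
Let $g$ be an addition gate with inputs $g'$ and $g''$. A {\em split at $g$\/} of a tight attack $S$ is a triple $(x_1,x_2,x_3)$ of non-negative integer vectors with sum $S$ such that
\[
x_1\in F_{g'},\qquad x_2\in F_{g''},\qquad x_3+F_g\subseteq F.
\]
For $j=1,2,3$, let $X_j=X_j(g)$ be the union of the parts $x_j$ over all splits at $g$ of all tight attacks.
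\end{definition}

\begin{lemma}
\label{lmm:exchange}
Let $g$ be an addition gate.
\begin{enumerate}
\item For each $j$, the cost $c(x_j)$ is the same in all splits at $g$.
\item If $x_1$, $x_2$, $x_3$ are the first, second, and third parts of any three splits at $g$, then $x_1+x_2+x_3$ is a tight attack.
\item The sets $X_1,X_2,X_3$ are disjoint, and every split of $S$ at $g$ has $x_j=S\cap X_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of a split, every mixture as in (2) belongs to $F$, and so costs at most $B$. Thus replacing one part of a split by the corresponding part of another split cannot raise the cost. Applying this in both directions gives (1). Every mixture therefore costs exactly $B$, and (2) follows from Lemma~\ref{lmm:produced}. In particular every mixture is a $0/1$ vector, which gives (3).
\end{proof}

\begin{lemma}
\label{lmm:descent}
Let $S$ be a tight attack, and mark $w_0\geq2$ of its edges. There are distinct addition gates $g_1,\ldots,g_N$ and integers $w_1,\ldots,w_N$, with $w_{i-1}/2\leq w_i\leq w_{i-1}$ and $w_N\leq1$, such that $S$ has a split at each $g_i$ of the following form. Its first two parts contain $w_i$ and $w_{i-1}-w_i$ marked edges, in some order, and its third part contains $w_0-w_{i-1}$.
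\end{lemma}

\begin{proof}
Walk from the output to a source. At the current node $g$, maintain an expression $S=x+y$ with $x\in F_g$ and $y+F_g\subseteq F$. By Lemma~\ref{lmm:produced} we can start with $x=S$ and $y=0$.

At a maximum gate, move to an input that produces $x$. At an addition gate, write $x=x_1+x_2$ with the summands produced at the two inputs, and record the split $(x_1,x_2,y)$. Move to the input whose summand has more marked edges, breaking ties arbitrarily, and add the other summand to $y$. At a source, $x$ has at most one edge. The gates visited are distinct because the circuit is acyclic.
\end{proof}

\section{Cyber Attacks with a Fixed Number of Penetration Costs}
\label{sec:rational}

Fix $d\geq1$ and put $k=5d$. In this section all implied constants may depend on $d$. Each edge will have one of $d$ {\em types}, and an edge of type $j$ will cost $c_j$. The {\em profile\/} of an edge set is the vector in $\mathbb Z^d$ that counts its edges of each type. For $1\leq i\leq k$ let
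\[
\tilde a_i=(1,i,i^2,\ldots,i^{d-1}).
\]
Any $d$ of these vectors are linearly independent, as they form a Vandermonde matrix. The coordinates of each sum to at most $k^d$.

\subsection{The Trees}

Let $\ell,h,q$ be positive integers with $k^{h-1}\leq\ell$. We require $h=1$ if $d=1$ or if the problem is the rooted one. A {\em block\/} is built in three steps.
\begin{enumerate}
\item Take a complete $k$-ary tree of height $h$ with edges of type $1$, called the {\em skeleton}. Its non-leaf vertices are the {\em hubs}. Number its leaves $0,1,2,\ldots$ from left to right. The {\em offset\/} of a leaf is its number modulo $k^{h-1}$.
\item Below a leaf of offset $z$, hang a path of $z$ edges of type $2$. (If $h=1$, all offsets are $0$.)
\item From the lower end of that path, hang $k$ paths called {\em legs}. The $i$th leg consists of $\ell$ consecutive segments, each of profile $\tilde a_i$.
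\end{enumerate}
The tree $T=T_{\ell,h,q}$ has a root $r$, joined by edges of type $1$ to the tops of $q$ blocks. Put
\[
R=4k^{d+1}\ell .
\]
A block and its edge to $r$ have at most $k^h(2+\ell+k^{d+1}\ell)\leq k^hR$ edges. So $T$ has at most $qk^hR$ edges. Its Strahler number is at most $h+3$.

We say that positive costs $c_1,\ldots,c_d$ are {\em separating\/} if distinct profiles with fewer than $R$ edges have distinct costs. Reading a cost modulo $R^d$ in base $R$ shows that both of the following choices are separating:
\begin{equation}
\label{eqn:costs}
\mbox{(a)}\quad c_j=R^d+R^{j-1},\qquad\qquad\mbox{(b)}\quad c_j=R^{j-1}.
\end{equation}
Fix any separating costs.

Let $v$ be a hub at height $h_v\geq1$ in its skeleton. A {\em $v$-spider\/} is a union of $k$ paths $P_1,\ldots,P_k$ of the following form. The path $P_i$ starts at $v$ and descends through the $i$th child of $v$ to a leaf of the skeleton. It then follows the offset path, and the first $t_i$ segments of the $i$th leg, where $1\leq t_i\leq\ell$. The last edge of $P_i$ is the $i$th {\em tip}. In the rooted problem $v$ is a child of $r$, and the spider also includes $e(v)$. In both cases a spider is an attack. Since $h\leq\ell$, it has at most $k(2+k^d)\ell+1<R$ edges.

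There are
\[
M_v=k^{h_v-1}\ell
\]
choices for each $P_i$. A {\em random $v$-spider\/} makes these $k$ choices uniformly and independently.

\begin{lemma}
\label{lmm:spread}
Let $\emptyset\neq I\subseteq\{1,\ldots,k\}$ and let $b$ be a number. For a random $v$-spider, the probability that $\sum_{i\in I}c(P_i)=b$ is at most $1/M_v$. If $|I|\geq d$, it is also at most $\ell^{-d}$.
\end{lemma}

\begin{proof}
The costs are separating, so $b$ determines the profile of $\bigcup_{i\in I}P_i$. If $P_i$ passes through a skeleton leaf of offset $z_i$, then its profile is
\[
(h_v,z_i,0,\ldots,0)+t_i\tilde a_i.
\]
(For $d=1$ only the first coordinate is present, and $z_i=0$.) This vector determines $t_i$, and then $z_i$. The $k^{h_v-1}$ skeleton leaves at or below a child of $v$ have distinct offsets. So the profile of $P_i$ determines $P_i$. Fixing all paths in $I$ but one gives the first bound.

For the second bound, fix all the skeleton leaves, and all the $t_i$ except for $d$ indices in $I$. By linear independence, at most one choice of these $d$ values gives the required profile.
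\end{proof}

We now choose the budget. For a profile $\tilde b$, let $\theta_v(\tilde b)$ be the probability that a random $v$-spider has profile $\tilde b$. Spiders have at most $R^d$ different profiles. By averaging, one of them satisfies
\begin{equation}
\label{eqn:average}
\sum_vM_v\,\theta_v(\tilde b)\ \geq\ R^{-d}\sum_vM_v\ =\ R^{-d}\,qhk^{h-1}\ell .
\end{equation}
Here the sums run over all hubs, and we used that a block has $k^{h-i}$ hubs at height $i$. Let the budget be the cost of $\tilde b$. A random $v$-spider is then tight with probability $\theta_v=\theta_v(\tilde b)$. Fix a circuit that solves this instance.

\subsection{The Gates Needed at One Hub}

Call a split of a spider {\em balanced\/} if its third part contains at least $d+1$ tips, one of its first two parts contains at least $d$ tips, and the other contains at least one. An addition gate {\em serves\/} the hub $v$ if some tight $v$-spider has a balanced split there.

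\begin{lemma}
\label{lmm:balanced}
Every tight spider has a balanced split.
\end{lemma}

\begin{proof}
Mark the $5d$ tips and apply Lemma~\ref{lmm:descent}. Let $a$ be the first index with $w_a<4d$. Then $w_a\geq2d\geq2$, so there is a first index $i>a$ with $w_i<w_a$. The parts of the split at $g_i$ contain $w_i\geq d$, $w_a-w_i\geq1$, and $5d-w_a\geq d+1$ tips.
\end{proof}

A split need not keep the edges of a path $P_i$ together. The next lemma shows that this freedom is of no use to the circuit.

\begin{lemma}
\label{lmm:fixed}
Fix a hub $v$, an addition gate $g$, and a map $\pi:\{1,\ldots,k\}\to\{1,2,3\}$. Let $\mathcal S$ be the family of tight $v$-spiders that have a split at $g$ and whose $i$th tip lies in $X_{\pi(i)}$ for every $i$. Then, for each $j$, the sum $\sum_{i:\pi(i)=j}c(P_i)$ has the same value for all members of $\mathcal S$.
\end{lemma}

\begin{proof}
Let $S,S'\in\mathcal S$ have paths $P_i$ and $P_i'$, respectively. Fix $i$ and put $j=\pi(i)$. By Lemma~\ref{lmm:exchange},
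\[
S''=(S\cap X_j)\cup(S'\setminus X_j)
\]
is an attack. It contains $S\cap S'$, and hence the edges from $v$ to its children. It also contains the $i$th tip of $S$. Being connected, it contains all of $P_i$. Therefore $P_i\setminus X_j\subseteq S'$. The only edges of $S'$ in the branch at the $i$th child of $v$ are those of $P_i'$, so $P_i\setminus X_j\subseteq P_i'\setminus X_j$. By symmetry these two sets are equal.

Thus each set $D_i=P_i\setminus X_{\pi(i)}$ is the same throughout $\mathcal S$. Let $D_0=\{e(v)\}$ in the rooted problem, and $D_0=\emptyset$ otherwise. For every $j$ and every $S\in\mathcal S$,
\[
c(S\cap X_j)=\sum_{i:\pi(i)=j}\bigl(c(P_i)-c(D_i)\bigr)+\sum_{i=0}^kc(D_i\cap X_j).
\]
The left side is constant on $\mathcal S$ by Lemma~\ref{lmm:exchange}, and so are all terms involving the $D_i$.
\end{proof}

\begin{lemma}
\label{lmm:onehub}
At least $3^{-k}\ell^{2d}M_v\theta_v$ addition gates serve $v$.
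\end{lemma}

\begin{proof}
Fix $g$, and a map $\pi$ that distributes the tips as in a balanced split. By Lemma~\ref{lmm:fixed}, membership in $\mathcal S$ prescribes the total costs of three disjoint groups of paths. Two of the groups have at least $d$ paths, and the remaining one is non-empty. In a random $v$-spider the three groups are independent. By Lemma~\ref{lmm:spread}, the spider lies in $\mathcal S$ with probability at most $\ell^{-2d}/M_v$.

There are at most $3^k$ maps $\pi$. By Lemma~\ref{lmm:balanced}, the families $\mathcal S$ belonging to the gates that serve $v$ cover all tight $v$-spiders, and these have total probability $\theta_v$.
\end{proof}

\subsection{The Gates Needed at All Hubs}

The hubs of a block are nested, and their spiders use the same legs. Nevertheless the gates that we have counted cannot be shared.

\begin{lemma}
\label{lmm:noshare}
No gate serves two different hubs.
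\end{lemma}

\begin{proof}
Suppose that $g$ serves $v$ and $v'\neq v$. We may assume that $v'\notin T(v)$. Take balanced splits at $g$ of a $v$-spider $S$ and of a $v'$-spider $S'$. Write $S=x+y$ and $S'=x'+y'$, where $y$ and $y'$ are the third parts. Each of $x,y,x',y'$ contains at least two tips of its spider.

All tips of $S$ lie in $T(v)$. The tips of $S'$ lie below different children of $v'$, so at most one of them lies in the branch at $v$. Hence $x+y'$ and $x'+y$ each contain an edge of $T(v)$ and an edge outside the branch at $v$. By Lemma~\ref{lmm:exchange} both are attacks, so both contain $e(v)$. Thus $e(v)$ occurs twice in
\[
(x+y')+(x'+y)=S+S'.
\]
In the non-rooted problem, however, $e(v)\notin S$. In the rooted problem $v$ and $v'$ lie in different blocks, so $e(v)\notin S'$. Either way we have a contradiction.
\end{proof}

By Lemmas~\ref{lmm:onehub} and~\ref{lmm:noshare} and by (\ref{eqn:average}), the number of additions is at least
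\begin{equation}
\label{eqn:main}
3^{-k}\ell^{2d}R^{-d}\,qhk^{h-1}\ell\ =\ \Omega\bigl(qk^hR\cdot\ell^d\,h\bigr).
\end{equation}

It remains to choose the parameters. Let $n\geq m\geq4k^{d+2}$ and $\sigma\geq4$. Put $\ell=\lfloor m/(4k^{d+2})\rfloor$, so that $\ell=\Theta(m)$ and $kR\leq m$. Take $h=1$ if $d=1$ or the problem is rooted. Otherwise let $h$ be the largest integer with
\[
h\leq\sigma-3\qquad\mbox{and}\qquad k^{h-1}\leq\min\{\ell,n/m\}.
\]
In the non-rooted problem this gives $h=\Omega(\min\{\sigma,\Lambda\})$, with $\Lambda$ as in (\ref{eqn:Lambda}). Indeed, $\Lambda\leq1+\min\{\lg(n/m),(d-1)\lg m\}$.

Since $k^hR\leq k^{h-1}m\leq n$, the integer $q=\lfloor n/(k^hR)\rfloor$ is positive, and $n/2\leq qk^hR\leq n$. So $T$ has at most $n$ edges and Strahler number at most $\sigma$. For any separating costs, (\ref{eqn:main}) becomes
\begin{equation}
\label{eqn:final}
\Omega(nm^dh).
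\end{equation}
Use the costs (\ref{eqn:costs})(a). The budget is at most $(R-1)(R^d+R^{d-1})<R^{d+1}$, and every edge costs more than $R^d$. So a valid attack has fewer than $R\leq m$ edges. Together with Theorem~\ref{thm:upper}, this proves our main result.

\begin{theorem}
\label{thm:rational}
Fix $d\geq1$, and let $n\geq m\geq 4(5d)^{d+2}$ and $\sigma\geq4$. Consider the instances with at most $n$ edges, Strahler number at most $\sigma$, and at most $d$ distinct positive costs, in which valid attacks have at most $m$ edges. In the worst case, the smallest pure dynamic program solving such an instance has
\[
\Theta(nm^d)\quad\mbox{gates for the rooted problem,}
\]
and
\[
\Theta\Bigl(nm^d\min\bigl\{\sigma,\ \lg(2\min\{n,m^d\}/m)\bigr\}\Bigr)\quad\mbox{gates for the non-rooted problem.}
\]
\end{theorem}

{\sc Remarks:} (i) Taking $\sigma=n$ removes the restriction on the shape of the tree and gives the entries of Table~\ref{tab:summary}. (ii) The parameter called $m$ in~\cite[Definition 6.1]{AGK} is an upper bound on the number of edges of a valid attack. It is $O(R)$ in our instances, because all costs lie within a factor of two of each other. So the exponent $2d$ in~\cite[Theorem 6.5]{AGK} can be lowered to $d$, and no further by pure dynamic programming.

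\begin{corollary}
For pure dynamic programs and $n\geq m^2$, the rooted and non-rooted problems have worst-case sizes of the same order when $d=1$. For every fixed $d\geq2$ they differ by a factor of $\Theta(\lg m)$.
\end{corollary}

\section{Cyber Attacks with Integer Penetration Costs}
\label{sec:integer}

The same trees settle the integer case. Fix $\delta\in(0,1]$, let $B$ be large, and let $n\geq B^\delta$. Put
\[
d=\lceil2/\delta\rceil\geq2\qquad\mbox{and}\qquad m=\lfloor B^{1/d}\rfloor .
\]
Then $m^d=\Theta(B)$ and $n\geq m^2$, so $\Lambda=\Theta(\lg B)$. Choose $\ell$, $h$, and $q$ as in Section~\ref{sec:rational}, but use the integer costs (\ref{eqn:costs})(b). The budget is now less than $R^d\leq B$. The bound (\ref{eqn:final}) holds for all separating costs, and it reads $\Omega(nBh)$. With Theorem~\ref{thm:upper} we obtain the following.

\begin{theorem}
\label{thm:integer}
Fix $\delta\in(0,1]$. Let $B$ be sufficiently large, $n\geq B^\delta$, and $\sigma\geq4$. Consider the instances with at most $n$ edges, Strahler number at most $\sigma$, positive integer costs, and budget at most $B$. In the worst case, the smallest pure dynamic program solving such an instance has $\Theta(nB)$ gates for the rooted problem and $\Theta(nB\min\{\sigma,\lg B\})$ gates for the non-rooted problem. The constants depend only on $\delta$.
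\end{theorem}

{\sc Remark:} The lower bound is for a single budget and a single output value. It does not assume that the program computes any tables, or that it visits the tree in any particular order.

\begin{corollary}
If $n$ and $B$ are polynomially related, then the $O(nB\lg n)$ centroid algorithm for the non-rooted problem is worst-case optimal among pure dynamic programs, up to a constant factor.
\end{corollary}

\section{Cyber Attacks on Systems with Few Layers}
\label{sec:layers}

The trees of Section~\ref{sec:rational} are deep, whereas a real system may have only a few layers. In this section we consider the rooted problem with a fixed number $d$ of costs. By Theorem~\ref{thm:upper}, $O(n^{d+1})$ gates always suffice.

\subsection{One Layer}

For a star we can meet in the middle, as in~\cite{HS}. With $O(n^2)$ gates compute, for each type $j$ and each $a$, the largest prize of $a$ edges of type $j$. Divide the types into two groups of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. For each profile supported on one group, add up the corresponding values.

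Order the profiles of the second group by cost, which does not involve the prizes, and compute running maxima. To each profile of the first group with cost $b\leq B$, add the running maximum up to cost $B-b$. The largest of these sums is the optimum.

\begin{observation}
\label{obs:star}
For fixed $d$, a rooted instance with one layer, $n$ edges, and at most $d$ distinct costs is solved by a pure dynamic program with $O(n^2+n^{\lceil d/2\rceil})$ gates.
\end{observation}

\subsection{Two Layers}

Let $n$ be large, and put
\[
t=\lceil(2d+2)\lg n\rceil,\qquad K=129t,\qquad \ell=\lfloor(n/K-1)/d\rfloor .
\]
The root has $K$ children. Each is joined to the root by an edge of type $1$, its {\em door}, and has $\ell$ pendant edges of each of the $d$ types. A door together with its pendant edges is a {\em star}. The $\ell$ pendant edges of one type in one star form a {\em class}. The tree has $n_0=K(d\ell+1)=\Theta(n)$ edges, and $n_0\leq n$. Let $c_j=(n+1)^{j-1}$, so that the cost of an edge set determines its profile. A star is {\em open\/} in an attack if the attack contains its door.

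Draw a random attack $S$ as follows. Open each star independently with probability $1/2$. For each class of an open star, independently choose $\lambda$ uniformly from $[0,1]$, and take each edge of the class independently with probability $\lambda$. Since
\[
\int_0^1\binom ai\lambda^i(1-\lambda)^{a-i}\,d\lambda=\frac1{a+1},
\]
the number of edges taken among any $a$ fixed edges of such a class is uniform on $\{0,\ldots,a\}$.

The mean of $|S|$ is at least $n_0/4$, so $|S|\geq n_0/8$ with probability at least $1/8$. Hence some profile with at least $n_0/8$ edges has probability
\[
\theta\geq\tfrac18(n+1)^{-d}.
\]
Let $B$ be its cost. Fix a circuit that solves this instance with $s$ additions. We may assume that $s\leq n^{d+1}$, and we disregard additions at which there is no split.

A star is {\em mixed\/} at an addition gate $g$ if it meets at least two of the sets $X_1,X_2,X_3$.

\begin{lemma}
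\label{lmm:mixed}
A star that is mixed at $g$ is open in every attack that has a split at $g$.
\end{lemma}

\begin{proof}
Suppose that some split at $g$ omits the door, and hence the whole star. Let $X_j$ meet the star, and replace the $j$th part of this split by a $j$th part that meets the star. By Lemma~\ref{lmm:exchange} the result is an attack, so it contains the door. The door must come from the new part, and so lies in $X_j$. As the sets $X_j$ are disjoint, only one of them meets the star.
\end{proof}

Call a tight attack {\em good\/} if it has no split at a gate with more than $t$ mixed stars. By Lemma~\ref{lmm:mixed}, the random attack is tight but not good with probability at most $s2^{-t}\leq n^{-d-1}\leq\theta/2$. So it is good with probability at least $\theta/2$.

At each gate, enlarge $X_1,X_2,X_3$ to a partition of $E$ in which every star that is not mixed lies within one part. The parts of a split of $S$ are still the sets $S\cap X_j$. For $j\in\{1,2\}$, let $\mathcal E_{g,j}$ be the event that both of the following hold:
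\begin{itemize}
\item the three costs $c(S\cap X_i)$ have the values common to all splits at $g$;
\item each of $X_{3-j}$ and $X_3$ contains an entire open star.
\end{itemize}
Let $Y_{g,j}=|S\cap X_j|$ on this event, and $Y_{g,j}=0$ otherwise.

\begin{lemma}
\label{lmm:mean}
The mean of $Y_{g,j}$ is at most $Kd(\ell+1)^{-2d}$.
\end{lemma}

\begin{proof}
Condition on the set of open stars. We may assume that there are open stars $\alpha\subseteq X_{3-j}$ and $\beta\subseteq X_3$. Let $a$ be the largest number of edges that $X_j$ has in one class of an open star. Then $|S\cap X_j|\leq Kda+K\leq Kd(a+1)$.

Given the choices in all other classes, the cost of $S\cap X_j$ determines how many of these $a$ edges are taken. So this cost has the required value with probability at most $1/(a+1)$. This event does not involve $\alpha$ or $\beta$.

Now fix the choices outside $\alpha$ and $\beta$. The other two costs prescribe the profiles of $S\cap\alpha$ and $S\cap\beta$, and these are attained with probability at most $(\ell+1)^{-2d}$. Multiplying the three bounds gives the claim.
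\end{proof}

\begin{lemma}
\label{lmm:sum}
If $S$ is good, then $\sum_{g,j}Y_{g,j}\geq n_0/64$.
\end{lemma}

\begin{proof}
Mark all edges of $S$ and apply Lemma~\ref{lmm:descent}. Let $a$ and $b$ be the first indices with $w_a\leq|S|/2$ and $w_b\leq|S|/8$. Then $w_a>|S|/4$ and $w_b>|S|/16$.

For $a<i\leq b$, consider the split at $g_i$, and let $j\in\{1,2\}$ index the part with $w_{i-1}-w_i$ edges, the other having $w_i$. Parts $3-j$ and $3$ each have more than $|S|/16\geq n_0/128$ edges. So each of them meets at least $K/128>t$ stars, and one of those stars is not mixed. That star is open and lies entirely in the corresponding set of the partition.

Thus $\mathcal E_{g_i,j}$ occurs, and $Y_{g_i,j}=w_{i-1}-w_i$. These values add up to $w_a-w_b\geq|S|/8\geq n_0/64$.
\end{proof}

Taking means in Lemma~\ref{lmm:sum} and using Lemma~\ref{lmm:mean}, we get
\[
2s\cdot Kd(\ell+1)^{-2d}\ \geq\ \frac{\theta}{2}\cdot\frac{n_0}{64}.
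\]
Since $K=\Theta(\lg n)$, $\ell=\Theta(n/\lg n)$, and $\theta=\Omega(n^{-d})$, we arrive at the following.

\begin{theorem}
\label{thm:twolayers}
Fix $d\geq1$. For all sufficiently large $n$ there is a rooted instance with two layers, at most $n$ edges, and $d$ distinct costs such that every pure dynamic program solving it has $\Omega(n^{d+1}/\lg^{2d+1}n)$ additions.
\end{theorem}

{\sc Remark:} By Observation~\ref{obs:star}, for $d\geq3$ the second layer more than doubles the worst-case exponent of $n$ when $d$ is even, and at least doubles it when $d$ is odd. By Theorem~\ref{thm:upper}, further layers do not raise it.

\section{Summary and Conclusions}
\label{sec:summary}

We have determined, up to constant factors, the worst-case size of pure dynamic programs for the exact problems of~\cite{AGK}, for a fixed number of costs and for integer costs with $n\geq B^\delta$. That paper suggests that a defender should vary the penetration costs and prefer bushy trees to narrow ones. Our results give both suggestions a computational meaning, in the worst case and against an attacker who plans by pure dynamic programming. Each further cost value multiplies the planning effort by a factor of order $m$. If the attacker may enter anywhere and the costs are integers, the effort also grows in proportion to the Strahler number, until that number reaches order $\lg B$.

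Several questions remain.
\begin{enumerate}
\item What is the optimal size for the non-rooted problem with integer costs when $n=B^{o(1)}$? The constants in Theorem~\ref{thm:integer} deteriorate as $\delta$ tends to $0$.
\item Does the gap between the rooted and non-rooted problems survive if circuits may also subtract?
\item Does the convex hull of the valid non-rooted attacks have a linear extended formulation of size $O(nB)$?
\item What power of $\lg n$, if any, can be saved on systems with two layers?
\item Is there a parameter of an individual tree that determines, up to a constant factor, its worst-case circuit size over all cost functions?
\end{enumerate}

\end{document}
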